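\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sO}{\mathsf{O}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Secure Aggregation with an Oblivious Server\\ and Prescribed Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $K$ users wish to learn the sum of their uniform inputs through a server that must learn nothing, and no parties collude. The optimal rates are known when a dealer designs the keys. We study the problem when the keys are prescribed.

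For independent keys shared by arbitrary groups of users, and no dropouts, we determine the entire region of key, upload and download rates. It is an explicit polyhedron, and one-round linear schemes are optimal among all interactive and nonlinear schemes.

We then show that this result fails to extend in two natural directions. For one-round schemes with arbitrary dropouts, the region of groupwise key rates encodes the almost entropic cone. It is not polyhedral for $37$ users, and its membership problem is undecidable when $K$ is part of the input. For coded keys and no dropouts, it is undecidable whether the capacity of $7$ users with binary linear keys reaches a given integer. For $8$ users with general keys, no algorithm approximates the capacity to within any fixed number of bits.
\end{abstract}

\section{Introduction}
In secure aggregation \cite{Bonawitz,ZhaoSun}, $K$ users mask their inputs $W_1,\dots,W_K$ with keys so that a server finds the sum and nothing else. Sun \cite{Sun} introduced a variant in which the users find the sum and the server, called oblivious, finds nothing at all. He proved that one symbol of the sum costs $2$ key symbols per user and $K$ in total, and that the cost per user rises to $K$ if users may drop out. Without dropouts, his optimal key for User $k$ is $(N_k,N_1+\dots+N_K)$, which a trusted dealer must prepare. Users who have no dealer must work with the keys they already share. The case of keys shared within groups is one of the open directions in \cite{Sun}.

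The individual and total key sizes do not settle this question. Take three users and give each pair one independent key symbol. Each user then holds $2$ symbols and there are $3$ in total, exactly as with the dealer. We will see that these keys do not suffice, however long the users interact, because pairwise keys need a total of $4$ symbols.

Four symbols can be used as follows. Let User $2$ share $(A,A')$ with User $1$ and $(B,B')$ with User $3$. The users upload
\[
X_1=W_1+A+A',\qquad X_2=(W_2-A-B,\ A'-B'),\qquad X_3=W_3+B .
\]
The server returns the sum masked by $A'$ to Users $1$ and $2$, and the sum masked by $B'$ to User $3$. The keys $A,B$ serve to gather the sum, and the keys $A',B'$ serve to return it.

Our first result is that this division of labor is optimal for every system of groupwise keys, which yields the full rate region without dropouts. Our other two results show that each of the two hypotheses is needed. If users may drop out of a one-round scheme, or if the keys are coded, then the corresponding decision problem is undecidable.

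Groupwise keys have been studied extensively in models without an oblivious server, with exact rates mainly for symmetric key systems \cite{ZhaoSun,Wan1,Wan2,LiDec}. Interactive secure summation is treated in \cite{SunInt}. The task of returning the sum is essentially conference key agreement \cite{CN,ChanZheng}. The closest precedent for our first converse is Chan's result for that task \cite{Chan}, which shows that a general protocol can be replaced by a linear one on shortened groupwise keys. The new point here is that gathering and returning cannot share key symbols.

Our second result is in the spirit of the duality of Chan and Grant \cite{ChanGrant}, and draws its undecidability from Yashfe \cite{Yashfe}. For the third, undecidability is known for network coding and matroid representation, where the network or matroid grows with the instance \cite{LiUndec,KY}. Uncomputability of a memoryless capacity is also not a new phenomenon: Peng has proved it for relay and interference channels (see the account in \cite{Gauss}). We do not use these results. Our statements concern secure aggregation with a fixed number of users and unlimited noiseless interaction, and one of them needs only linear keys.

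\section{Problem Statement}
\subsection{Secure Aggregation with an Oblivious Server}
There are $K\ge2$ users. User $k\in[K]$ holds an input $W_k$ that is uniform on $\F_q^L$, a key $Z_k$, and private randomness $\Xi_k$. The server also has private randomness. The inputs, the tuple $Z=(Z_k)_k$ and the private random variables are mutually independent, and all take finitely many values. A set used as a subscript denotes the corresponding tuple. We write $W=(W_k)_k$ and $W_\Sigma=\sum_kW_k$, and measure entropy in $q$-ary units.

A scheme has any finite number of rounds. In each round every user uploads a message and the server replies to every user. Each message has a fixed length and is computed from what its sender holds and has received. Let $X_k$ and $Y_k$ be everything that User $k$ uploads and downloads, consisting of $L_{X_k}$ and $L_{Y_k}$ symbols. Let $\Pi$ be the server's view, namely its randomness and all uploads. An \emph{$\epsilon$-scheme} satisfies, for all $k$,
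\begin{align}
&\text{[Correctness]}&&\Pr(\text{User $k$ outputs }W_\Sigma)\ge1-\epsilon,\label{corr}\\
&\text{[Server Security]}&&I(W;\Pi)\le\epsilon L,\label{ssec}\\
&\text{[User Security]}&&I(W;Y_k\mid W_\Sigma,W_k,Z_k,\Xi_k)\le\epsilon L.\label{usec}
\end{align}
A scheme is \emph{perfect} if $\epsilon=0$. The schemes of \cite{Sun} are perfect and have one round. None of our converses uses (\ref{usec}).

\subsection{Prescribed Keys}
\emph{Groupwise keys.} Let $\cG$ be the family of subsets of $[K]$ of size at least two. Each group $G\in\cG$ shares an independent uniform key $S_G$ of $L_G\ge0$ symbols, and $Z_k=(S_G)_{G\ni k}$. A tuple $((R_G),(R_{X_k}),(R_{Y_k}))$ is achievable if for every $\epsilon>0$ there is an $\epsilon$-scheme with $L_G\le R_GL$, $L_{X_k}\le R_{X_k}L$ and $L_{Y_k}\le R_{Y_k}L$. The closure of the set of achievable tuples is $\mathcal R^*$.

\emph{Coded keys.} More generally, a \emph{key source} is a joint distribution of $K$ finite random variables, and the users hold their components of $n$ independent samples. Its \emph{capacity} $C$ is the supremum of the numbers $R$ such that for every $\epsilon>0$ there is an $\epsilon$-scheme with $L/n\ge R$. Communication is unrestricted. A source is \emph{binary linear} if each component is a linear function of one uniform binary vector.

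\subsection{User Dropouts}
As in \cite{Sun}, the scheme now has one round. For every surviving set $\mathcal U\subseteq[K]$, the server computes its replies using only the uploads $X_{\mathcal U}$, and announces $\mathcal U$. Conditions (\ref{corr}) and (\ref{usec}) must hold for $k\in\mathcal U$ with $\sum_{u\in\mathcal U}W_u$ in place of $W_\Sigma$. Condition (\ref{ssec}) applies to all $K$ uploads. For groupwise keys, $\mathcal R^*_{\rm drop}$ is the closure of the set of key rate tuples $(R_G)$ that are achievable with unrestricted message lengths.

\section{Results}
A group \emph{crosses} a partition $\cP$ of $[K]$ if it is not contained in one block.

\begin{theorem}\label{t1}
For groupwise keys and no dropouts, a tuple lies in $\mathcal R^*$ if and only if there are nonnegative numbers $(a_G),(b_G),(\rho_k)$ such that
\begin{gather}
R_G\ge a_G+b_G,\qquad R_{X_k}\ge1+\rho_k,\qquad R_{Y_k}\ge1\qquad\text{for all }G,k,\label{r0}\\
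\sum_{G\text{ crosses }\cP}a_G\ge|\cP|-1\qquad\text{for all partitions }\cP\text{ of }[K],\label{ra}\\
\sum_{k\in B}\rho_k\ge\sum_{G\subseteq B}b_G\quad\text{for all }B\subsetneq[K],\qquad\quad\sum_Gb_G\ge1+\sum_k\rho_k.\label{rb}
\end{gather}
Every rational point of $\mathcal R^*$ is achieved by a perfect one-round linear scheme.
\end{theorem}

The parts $a_G$ of the keys build masks that sum to zero. The parts $b_G$ build one mask that every user can remove, at the price of $\rho_k$ extra uploaded symbols. Two special cases have closed forms.

\begin{corollary}\label{c1}
Assume there are no dropouts.
\begin{enumerate}
\item[(a)] If only groups of size at most $g$ have keys, $2\le g\le K$, then the total key rate and the total upload rate are each at least $(K-1)g/(g-1)$. Equal keys on all groups of size $g$ attain both bounds.
\item[(b)] Pairwise key rates are sufficient if and only if $\sum_{G\text{ crosses }\cP}R_G\ge2(|\cP|-1)$ for all $\cP$.
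\end{enumerate}
\end{corollary}

Thus the total key rate moves from $K$, the dealer's optimum, at $g=K$ to $2(K-1)$ at $g=2$. The proofs are in Section \ref{s1}.

For the next result, let $\overline{\Gamma}{}^*_m$ be the closure of the set of functions $A\mapsto H(\xi_A)$, $A\subseteq[m]$, over finite random variables $\xi_1,\dots,\xi_m$. This is the almost entropic cone, which is convex \cite{ZY}. Let $\mathcal H_m$ be the set of functions $h$ with $h(\emptyset)=0$ and $0\le h(A)\le h([m])\le1$ for all $A$.

\begin{theorem}\label{t2}
Consider groupwise keys, one round and arbitrary dropouts. For $m\ge1$ and $K=2^{m+1}+m+1$, there is an explicit affine map $h\mapsto R(h)$ with integer coefficients such that, for all $h\in\mathcal H_m$,
\[
R(h)\in\mathcal R^*_{\rm drop}\iff h\in\overline{\Gamma}{}^*_m .
\]
Consequently, for $K=37$ the region $\mathcal R^*_{\rm drop}$ is not a polyhedron and is not attained by linear schemes. Moreover, no algorithm decides, given $K$ and a rational tuple, whether the tuple lies in $\mathcal R^*_{\rm drop}$.
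\end{theorem}

The reason is that any two users may be the only survivors. The keys common to that pair must then unlock both of their inputs, so the keys act as a storage code with one decoding requirement for each pair. The proof is in Section \ref{s2}.

\begin{theorem}\label{t3}
Consider coded keys, $q=2$ and no dropouts.
\begin{enumerate}
\item[(a)] No algorithm decides, given a binary linear source for $K=7$ users and an integer $r$, whether $C\ge r$.
\item[(b)] Fix any $c>0$. No algorithm, given a source with rational probabilities for $K=8$ users, outputs a number within $c$ of $C$.
\end{enumerate}
\end{theorem}

Part (b) excludes every capacity formula for eight users that can be evaluated to a prescribed accuracy. Here the users must still decide which part of the keys gathers the sum and which part returns it. For coded keys this decision can amount to solving a system of matrix equations, in which the matrix size is the unbounded block length. The proof is in Section \ref{s3}.

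\section{Proof of Theorem \ref{t1}}\label{s1}
For a vector $a$, write $a(\cA)$ for the sum of its entries over $\cA$. A polymatroid is a nondecreasing submodular set function $f$ with $f(\emptyset)=0$. A vector $a\ge0$ is \emph{below} $f$ if $a(\cA)\le f(\cA)$ for all $\cA$. We use three theorems of Edmonds \cite{Edmonds}.
\begin{enumerate}
\item[(E1)] The largest total of a vector below both $f$ and $g$ is $\min_\cA\,[f(\cA)+g(\cA^c)]$.
\item[(E2)] A vector below $f$ can be increased to one below $f$ whose total is the value of $f$ on the ground set.
\item[(E3)] In a multigraph on $K$ vertices, a vector of total $K-1$ below the graphic rank function is a convex combination of spanning trees.
\end{enumerate}
For $\cA\subseteq\cG$, let $\gamma(\cA)$ be $K$ minus the number of connected components of the hypergraph $([K],\cA)$. This is the graphic rank of a union of cliques, so $\gamma$ is a polymatroid.

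\subsection{Converse}
Take a sequence of $\epsilon$-schemes with $\epsilon\to0$. We write $o(L)$ for a quantity whose ratio to $L$ tends to zero along the sequence. The two lemmas below hold for arbitrary keys.

List the server's view in order as $\Pi=(\Pi_0,\Pi_1,\dots)$, where $\Pi_0$ is its randomness and $\Pi_t$ is uploaded by User $k(t)$. Given $\Pi_0$, the event that a prefix of $\Pi$ has a given value is an intersection of $K$ events, the $k$th depending only on $(W_k,Z_k,\Xi_k)$. This product form has three standard consequences.
\begin{enumerate}
\item[(F1)] The law of $\Pi_t$ given $(W,Z,\Pi_{<t})$ depends only on $(W_{k(t)},Z_{k(t)},\Pi_{<t})$.
\item[(F2)] $\Xi_k$ is independent of $(W,Z)$ given $(\Pi,W_k,Z_k)$. Hence $H(W_\Sigma|\Pi,W_k,Z_k)=o(L)$ by Fano's inequality.
\item[(F3)] If the tuples $(W_B,Z_B)$, $B\in\cP$, are independent given a function $Q$ of the keys, then they are independent given $(Q,\Pi)$.
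\end{enumerate}
The central variable in the converse is
\[
J=(\Pi,W_\Sigma).
\]
Key information that $J$ reveals will be charged to returning the sum, and the rest to gathering it.

\begin{lemma}\label{l1}
Let $|\cP|\ge2$, and let $Q$ be a function of the keys such that the tuples $Z_B$, $B\in\cP$, are independent given $Q$. Then
\[
H\Big(\sum_{k\in B}W_k\Big|Q,\Pi\Big)=o(L)\quad\text{for }B\in\cP,\qquad H(Q|J)\ge(|\cP|-1)L-o(L).
\]
\end{lemma}
\begin{proof}
By (F3), the first entropy is unchanged if we also condition on $(W_{B^c},Z_{B^c})$. It is then $o(L)$ by (F2). Let $T$ be the tuple of the $|\cP|$ block sums. By (\ref{ssec}),
\[
H(Q|J)\ge H(T|J)-H(T|Q,J)\ge H(T|\Pi)-L-o(L)=(|\cP|-1)L-o(L).\qedhere
\]
\end{proof}
Taking $Q=Z$ and the partition into singletons gives
\begin{equation}\label{dec}
H(W|Z,\Pi)=o(L).
\end{equation}

\begin{lemma}\label{l2}
Let $\tau_k=\sum_{t:k(t)=k}I(\Pi_t;W,Z|\Pi_{<t})$, so that $\tau_k\le L_{X_k}$. For $\emptyset\ne B\subsetneq[K]$ and $k\in[K]$,
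\begin{align}
\tau([K])&=I(Z;J)+(K-1)L+o(L),\label{u1}\\
\tau(B)&\ge I(Z_B;J|Z_{B^c})+|B|L-o(L),\label{u2}\\
I(Z_k;J)&\ge L-o(L).\label{u3}
\end{align}
\end{lemma}
\begin{proof}
By the chain rule, (\ref{ssec}) and the independence of $W$ and $Z$,
\[
\tau([K])=I(\Pi;W,Z)=I(Z;\Pi,W)+o(L)=I(Z;J)+H(W|J)-H(W|J,Z)+o(L).
\]
We have $H(W|J)=(K-1)L+o(L)$ by (\ref{ssec}), so (\ref{dec}) gives (\ref{u1}).

Next expand $I(\Pi;W_B,Z_B|W_{B^c},Z_{B^c})$ over $t$. The terms with $k(t)\notin B$ vanish by (F1), and the others total at most $\tau(B)$. By (F2), replacing $\Pi$ by $J$ changes the mutual information by $o(L)$. Therefore
\[
\tau(B)\ge I(J;Z_B|W_{B^c},Z_{B^c})+I(J;W_B|W_{B^c},Z)-o(L).
\]
The first term is at least $I(J;Z_B|Z_{B^c})$, because $W$ is independent of $Z$. The second is $|B|L-o(L)$ by (\ref{dec}). This proves (\ref{u2}). Adding (\ref{u2}) for $B=\{k\}$ and for its complement, and comparing with (\ref{u1}), gives (\ref{u3}).
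\end{proof}

Now let the keys be groupwise. Pass to a subsequence along which all normalized lengths and entropies converge. It suffices to treat the limiting rates, which we again call $R_G,R_{X_k},R_{Y_k}$. Put
\[
f(\cA)=\lim H(S_\cA|J)/L,\qquad\rho_k=\lim\tau_k/L-1 .
\]
Then $f$ is a polymatroid with $f(\{G\})\le R_G$. Also $R_{X_k}\ge1+\rho_k$, and $\rho_k\ge0$ by (\ref{u2}).

\emph{Choice of $a$:} Given $\cA$, let $\cP$ be the partition into the components of $\cA^c$. Every group that crosses $\cP$ lies in $\cA$. Lemma \ref{l1} with $Q=S_\cA$ gives
\[
f(\cA)\ge|\cP|-1=K-1-\gamma(\cA^c).
\]
By (E1) there is a vector $a$ of total $K-1$ below both $f$ and $\gamma$. For any partition $\cP$, the family of groups that do not cross it has $\gamma\le K-|\cP|$. Hence (\ref{ra}) holds.

\emph{Choice of $b$:} By (E2), increase $a$ to a vector $\bar a$ below $f$ with $\bar a(\cG)=f(\cG)$. Set $b_G=R_G-\bar a_G$. Then $b_G\ge0$ and $a_G+b_G\le R_G$. By (\ref{u1}),
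\[
b(\cG)=R(\cG)-f(\cG)=\lim I(Z;J)/L=1+\rho([K]).
\]
For $\emptyset\ne B\subsetneq[K]$, let $\cA$ be the family of groups that meet $B^c$, so that $S_\cA$ carries the same information as $Z_{B^c}$. By (\ref{u2}),
\[
\sum_{G\subseteq B}b_G=R(\cA^c)-f(\cG)+\bar a(\cA)\le R(\cA^c)-f(\cG)+f(\cA)=\lim\frac{I(Z_B;J|Z_{B^c})}{L}\le\rho(B).
\]
This proves (\ref{rb}). Finally, $W_\Sigma$ is independent of $(W_k,Z_k,\Xi_k)$ and is decoded from these and $Y_k$. Thus $R_{Y_k}\ge1$.

\subsection{Achievability}
The constraints define a rational polyhedron, so it suffices to treat rational $a,b,\rho$. Take $L$ sufficiently divisible, and reserve disjoint parts of $S_G$ with $a_GL$ and $b_GL$ symbols.

\emph{Masks that sum to zero:} This step is a fractional form of a result in \cite{FKK}. Form a multigraph with one edge labeled $G$ for each group $G$ and each pair of its members. Apply (E1) to the graphic rank and to the polymatroid that maps an edge set to the sum of $a_G$ over the labels occurring in it. The minimum is $\min_\cA[a(\cA)+\gamma(\cA^c)]$, which is $K-1$ by (\ref{ra}). By (E3) there are $L$ spanning trees that together use each label $G$ at most $a_GL$ times.

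For each edge of each tree take a fresh symbol of the corresponding key. Add it at one endpoint and subtract it at the other. This gives masks $N_1,\dots,N_K\in\F_q^L$ that are uniform subject to $\sum_kN_k=0$, and User $k$ knows $N_k$.

\emph{A common mask:} We use linear communication for omniscience \cite{CN,ChanZheng} on the other $b(\cG)L$ symbols. Let $F_k$ consist of $\rho_kL$ linear forms, with indeterminate coefficients, in those symbols that User $k$ holds. Write $F=(F_k)_k$.

Fix a user $j$ and any set of symbols unknown to $j$. The holders of these symbols form a set $B\not\ni j$, so by (\ref{rb}) there are at most $\rho(B)L$ symbols in the set. By Hall's theorem, the symbols unknown to $j$ can be matched to distinct forms in which they occur. The corresponding minor is a nonzero polynomial. Over a large extension field of $\F_q$ we can make these $K$ minors nonzero at once. Passing to the extension field only multiplies $L$ by a constant.

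Now $F$ and the symbols of any one user determine all $b(\cG)L$ symbols. The rank of $F$ is at most $b(\cG)L-L$. So there is a vector $N_0$ of $L$ symbols of User $1$ that is independent of $F$. For each $k$ we can write $N_0=\alpha_k(Z_k)+\beta_k(F)$ with linear $\alpha_k,\beta_k$. Set
\[
X_1=(W_1+N_1+N_0,\ F_1),\qquad X_k=(W_k+N_k,\ F_k)\quad(k>1).
\]
The server adds the first components and sends
\[
Y_k=W_\Sigma+N_0-\beta_k(F)=W_\Sigma+\alpha_k(Z_k).
\]
Correctness and user security are immediate from the last expression. The vector $(N_1+N_0,N_2,\dots,N_K)$ is uniform and independent of $F$, which gives perfect server security. The rates satisfy (\ref{r0}). \qed

\begin{proof}[Proof of Corollary \ref{c1}]
Add the first inequality of (\ref{rb}) over the complements of the blocks of $\cP$, and use the second. If $G$ meets $n_G$ blocks, the result is
\begin{equation}\label{part}
\sum_G(n_G-1)b_G\ge|\cP|-1 .
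\end{equation}

(a) For the partition into singletons, (\ref{ra}) and (\ref{part}) give $a(\cG)\ge K-1$ and $b(\cG)\ge\frac{K-1}{g-1}$. The same summation gives $(K-1)\rho([K])\ge(K-g)b(\cG)$, so $\rho([K])\ge\frac{K-g}{g-1}$. Both bounds follow.

Now spread these three totals evenly over the groups of size $g$ and over the users. To verify (\ref{ra}), assign each edge of a spanning tree to a group containing it, and average over all permutations of the users. Condition (\ref{rb}) follows from $\binom jg/\binom Kg\le\frac jK\cdot\frac{K-g}{K-1}$ for $j<K$.

(b) Necessity is the sum of (\ref{ra}) and (\ref{part}). Conversely, take $a=R/2$. As shown above, $R/2$ dominates a convex combination of spanning trees. Each tree, used as $b$ with $\rho_k=\deg(k)-1$, satisfies (\ref{rb}).
\end{proof}

\section{Proof of Theorem \ref{t2}}\label{s2}
The users are $m+1$ \emph{senders} $s_0,\dots,s_m$ and two \emph{receivers} $u_A,v_A$ for each $A\subseteq[m]$. These names only describe their roles in the proof; every user has an input and wants the sum. Put $\sigma_0=h([m])$, $\sigma_i=h(\{i\})$ for $i\in[m]$, and $\sigma=\sum_{i=0}^m\sigma_i$. The following table defines $R(h)$. Rates of keys with the same holders are added, and all other groups have rate zero.
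\begin{center}
\begin{tabular}{lll}
Key&Holders&Rate\\\hline
$E$&all users&$K-\sigma$\\
$\Omega$&all senders&$\sigma$\\
$O_i$, $i\in[m]$&all senders, and $u_A,v_A$ for $A\ni i$&$\sigma_i$\\
$D_i$, $i\in[m]$&$s_0$, $s_i$ and all $v_A$&$\sigma_i$\\
$T_A$&all senders and $u_A$&$h(A)$\\
$T'_A$&$s_0$ and $v_A$&$\sigma_0-h(A)$\\
$P_{i,A}$, $0\le i\le m$, $i\notin A$&$s_i$ and $u_A$&$\sigma_i$
\end{tabular}
\end{center}

\subsection{Converse}
Suppose $R(h)\in\mathcal R^*_{\rm drop}$, and take a sequence of schemes that approaches it. Any key symbols beyond those in the table number $o(L)$, and we count them as part of $E$.

Consider two users $j,k$, and let $S^{jk}$ be the keys held by both. Given $S^{jk}$, the pair $(W_j,X_j)$ is independent of everything that User $k$ holds. When $\mathcal U=\{j,k\}$, User $k$ decodes $W_j$. Hence
\begin{equation}\label{pair}
H(W_j|X_j,S^{jk})=o(L).
\end{equation}
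Write $W_i$ for the input of $s_i$, and let $Q=(\Pi,E)$. All the following relations hold up to $o(L)$.

The receiver $u_\emptyset$ shares only $E$ with any other receiver. By (\ref{pair}), $Q$ therefore determines all receivers' inputs. By server security,
\[
H(W_0,\dots,W_m|Q)\ge KL-H(E)=\sigma L.
\]
The pair $(s_i,u_\emptyset)$ gives $H(W_i|Q)\le H(P_{i,\emptyset})=\sigma_iL$. Thus, given $Q$, the inputs $W_0,\dots,W_m$ are independent with entropies $\sigma_iL$.

For $i\in[m]$, the pair $(s_i,v_\emptyset)$ shows that $(Q,D_i)$ determines $W_i$. Since $D_i$ has only $\sigma_iL$ symbols, $H(D_i|Q,W_i)=0$.

Let $Q'=(Q,W_1,\dots,W_m)$. The pairs $(s_i,u_A)$, $i\in A$, show that $(Q,O_A,T_A)$ determines $W_A$. Therefore
\[
H(O_A|Q')\le H(O_A,T_A|Q)-H(W_A|Q)\le h(A)L .
\]
The pair $(s_0,v_A)$ shows that $(Q,O_A,D_{[m]},T'_A)$ determines $W_0$. Therefore
\[
\sigma_0L=H(W_0|Q')\le H(O_A|Q')+(\sigma_0-h(A))L .
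\]
Together these give $H(O_A|Q')/L\to h(A)$. A conditional entropy function is an average of entropy functions, so $h\in\overline{\Gamma}{}^*_m$.

\subsection{Achievability}
The region is closed and $R$ is continuous. So we may assume that $h(A)=H(\xi_A)$ for variables with rational probabilities, and that $\sigma_0<1$. For suitable large $L$, let $\mathcal T$ be the set of sequences $\xi^L$ with exactly this joint type. Then $\log_q|\mathcal T|=\sigma_0L-o(L)$. There are at most $q^{h(A)L}$ projections $\xi_A^L$, and each has at most $q^{(\sigma_0-h(A))L}$ extensions in $\mathcal T$.

Split $\Omega$ into $y_0,\dots,y_m$. The string $y_0$ has $\lfloor\log_q|\mathcal T|\rfloor$ symbols and selects a sequence $\xi^L\in\mathcal T$ injectively. For $i\ge1$, the string $y_i$ has $\lceil\sigma_iL\rceil$ symbols. Each user gets a pad of $L$ symbols. The pad of $s_i$ starts with $y_i$, and all other pad symbols are distinct symbols of $E$.

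Using a masking device from index coding \cite{ESG}, we assign a \emph{content} to each remaining key:
\begin{itemize}
\item for $D_i$ and $P_{i,A}$, the string $y_i$;
\item for $O_i$, the sum of $y_i$ and the index of $\xi_i^L$;
\item for $T_A$, the index of $\xi_A^L$;
\item for $T'_A$, the index of $\xi^L$ among the extensions of $\xi_A^L$.
\end{itemize}
All lengths agree with the table up to $o(L)$. Every user uploads its input plus its pad. Every sender also uploads the ciphertext ``key plus content'' for each of these keys that it holds. The server returns the sum of the surviving padded inputs, together with the ciphertexts from the survivors.

If $s_i$ survives, every survivor finds $y_i$. A sender reads it from $\Omega$. Receiver $u_A$ uses $P_{i,A}$ if $i\notin A$, and $(O_i,T_A)$ otherwise. Receiver $v_A$ uses $D_i$ if $i\ge1$, and $(D_A,O_A,T'_A)$ if $i=0$. So every survivor can remove all the surviving pads.

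The pads are jointly uniform and independent of the ciphertexts, which gives perfect server security. Each reply is a function of the desired sum and the keys, which gives perfect user security. This proves the equivalence.

For the consequences, first take $m=4$, so that $K=37$. The cone $\overline{\Gamma}{}^*_4$ is not polyhedral \cite{Matus}, so neither is $\mathcal R^*_{\rm drop}$. If the uploads are linear in the inputs, keys and uniform private randomness, then $H(O_A|Q')$ is a linear rank function. It then satisfies Ingleton's inequality, which some entropy functions violate \cite{HRSV}. Finally, Yashfe \cite{Yashfe} proved that no algorithm decides, given $m$ and an integer vector, whether the vector lies in $\overline{\Gamma}{}^*_m$. Rescaling into $\mathcal H_m$ reduces that problem to ours; a vector that cannot be so rescaled is not in the cone. \qed

\section{Proof of Theorem \ref{t3}}\label{s3}
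All vector spaces in this section are over $\F_2$.

\subsection{A User Who Knows All Keys}
Suppose the key of one user, the \emph{center}, determines the keys of the others, the \emph{leaves}. We now write $Z_k$ for one sample and $Z_k^n$ for $n$ samples. For a finite variable $J$ jointly distributed with $Z^n$, let
\[
\val(J)=\frac1n\min\Big\{\min_kI(Z_k^n;J),\ \min_{S\ne\emptyset}\frac{H(Z_S^n|J)}{|S|}\Big\},
\]
where $k$ ranges over leaves and $S$ over sets of leaves.

\begin{lemma}\label{l3}
For such a source, $C=\sup_{n,J}\val(J)$.
\end{lemma}
\begin{proof}
For the upper bound take $J=(\Pi,W_\Sigma)$. Apply (\ref{u3}), and apply Lemma \ref{l1} with $Q=Z_S^n$ and the partition into the singletons of $S$ and the rest.

For the lower bound, the center uses private randomness to generate $J$ on each of many blocks of $n$ samples. Let the rate be below $\val(J)$. By Slepian--Wolf coding and the random binning theorem \cite[Theorem 1]{YAG}, the following hold with vanishing error and variational distance.
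\begin{itemize}
\item A hash $F$ of the $J$-sequence, of rate just above $\max_kH(J|Z_k^n)$ per block, lets every leaf recover that sequence.
\item A further $L$-bit hash $N_0$ of that sequence is uniform and independent of $F$.
\item The leaves' $L$-bit hashes $N_k$ of their own keys are jointly uniform and independent of the $J$-sequence.
\end{itemize}
Leaf $k$ uploads $W_k+N_k$. The center uploads $F$, and its input plus $N_0+\sum_kN_k$. The server returns $(F,W_\Sigma+N_0)$. The $K$ masks are asymptotically uniform given $F$, so (\ref{corr})--(\ref{usec}) hold.
\end{proof}

\subsection{Matrix Equations}
A \emph{system} is a finite set of polynomial equations $p=0$ over $\F_2$ in noncommuting variables $\bX_1,\dots,\bX_m$. The \emph{defect} of a tuple of $n\times n$ matrices is $\max_p\rk p(\bX)/n$. From now on, constants in $O(\cdot)$ can be computed from the system and do not depend on $n$. Changing the matrices by rank $\delta n$ changes the defect by $O(\delta)$. A \emph{selection matrix} has at most one $1$ in each row.

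We use two known results.
\begin{enumerate}
\item[(K)] There is a finitely presented solvable group with undecidable word problem \cite{Khar}. Being solvable, it is sofic. So for every word $w\ne1$ and every $\delta>0$, the generators can be mapped to permutations of a finite set in such a way that each relator moves at most a fraction $\delta$ of the points, while $w$ moves at least a fraction $1-\delta$. This use of the group follows \cite{KY}.
\item[(B)] From a Turing machine one can compute a finite set $\mathcal W$ of words in a finitely generated free group, a family $\mathcal D$ of subsets of $\mathcal W$, and a rational $\lambda>0$ with the following property. Call a point of an action \emph{good} if the set of words in $\mathcal W$ that fix it belongs to $\mathcal D$. If the machine halts, some action on a finite set has only good points. Otherwise, in every action on a finite set, at least a fraction $\lambda$ of the points are not good. This is the undecidability of subgroup tests, \cite[Theorems 7.3 and 7.4]{BCLV} and \cite{BCV}, with all challenges of the test merged into one.
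\end{enumerate}

\begin{lemma}\label{l4}
(a) It is undecidable whether a system has tuples of arbitrarily small defect.

(b) From a Turing machine one can compute a system, an integer $t\le m$ and a rational $\lambda'>0$ with the following property. If the machine halts, there is an exact solution in which $I,\bX_1,\dots,\bX_t$ are selection matrices with pairwise disjoint supports. Otherwise every tuple in which $\bX_1,\dots,\bX_t$ are selection matrices has defect at least $\lambda'$.

In both parts we may take all polynomials to have the form $\sum_{i,j=0}^m\alpha_{ij}\bX_i\bX_j$, where $\bX_0=I$.
\end{lemma}
\begin{proof}
For each generator $g$ introduce variables $P_g,Q_g$ with $P_gQ_g=I$. For a word $w$, let $P_w$ be the corresponding product, with $Q_g$ standing for $g^{-1}$.

(a) Given a word $w$ in the group of (K), impose $P_z=I$ for each relator $z$. With four new variables, also impose
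\[
E_1(P_w+I)E_2+E_3(P_w+I)E_4=I .
\]
Suppose $w=1$. A derivation of $w$ from the relators bounds $\rk(P_w+I)/n$ by a constant, depending on $w$, times the defect. Here we use $\rk(QP+I)=\rk(PQ+I)$ for square matrices. The displayed equation then keeps the defect away from zero.

Suppose $w\ne1$. The permutations in (K) have $\rk(P_w+I)\ge(1-\delta)n/2$. The two products can then be made disjoint coordinate projections that miss at most $\delta n+1$ coordinates. Direct sums make $n$ large, so the defect is arbitrarily small.

(b) For $w\in\mathcal W$ and $0\le j\le3$ introduce $D_{w,j},D'_{w,j}$, and impose
\begin{gather*}
D_{w,j}+D'_{w,j}=I,\qquad\sum_jD_{w,j}=I,\qquad D_{w,0}(P_w+I)=0,\qquad D_{w,j}P_wD_{w,j}=0\quad(j\ge1),\\
\prod_{w\in\mathcal F}D_{w,0}\prod_{w\notin\mathcal F}D'_{w,0}=0\qquad\text{for }\mathcal F\subseteq\mathcal W,\ \mathcal F\notin\mathcal D .
\end{gather*}
An action with only good points gives a solution. Let $D_{w,0}$ project onto the fixed points of $w$, and let the other three matrices project onto the classes of a proper $3$-coloring of its nontrivial cycles.

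Conversely, take selection matrices with defect $\delta$. Each $P_g$ has rank at least $(1-\delta)n$, so changing at most $\delta n$ rows makes it a permutation matrix. Then $Q_g$ is within rank $2\delta n$ of its inverse.

Next consider one pair $D,D'$, and let $M=I+D+D'$. Every row of $M$ has at most two off-diagonal ones. Join two indices if $M$ has a one between them. On the set of $p$ with $M_{pp}=1$, this graph has average degree at most $4$. It therefore has an independent set containing a fifth of these indices, which gives an identity submatrix of $M$. So there are at most $5\delta n$ such indices. For every other $p$, row $p$ of the off-diagonal part of $D$ is either zero or row $p$ of $M$. Thus $D$ is within rank $6\delta n$ of a diagonal matrix.

We may therefore assume, with defect $O(\delta)$, that the $P_w$ come from an action, that the $D_{w,j}$ are diagonal, and that $D'_{w,j}=I+D_{w,j}$. Regard diagonal matrices as sets of points. The rank of $D_{w,0}(P_w+I)$ is at least half the number of points of $D_{w,0}$ that $w$ moves. The rank of $D_{w,j}P_wD_{w,j}$ is at least the number of points of $D_{w,j}$ that $w$ fixes. The four sets cover all but $O(\delta n)$ points. Hence $D_{w,0}$ differs from the fixed set of $w$ in $O(\delta n)$ points. By the last equations, all but $O(\delta n)$ points are good. If the machine does not halt, this gives a computable lower bound on $\delta$.

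To make the supports disjoint, number the variables $1,\dots,t-1$, and substitute $\bX_t^i\bX_i$ for the $i$th. Products of selection matrices are selection matrices, so the lower bound persists. An old solution $(M_i)$ gives the new solution $\bX_i=M_i\otimes\Theta^i$, $\bX_t=I\otimes\Theta^t$, where $\Theta$ is a cyclic shift of order $t+1$.

Finally, the quadratic form is obtained by adding a variable for each prefix of each monomial. This changes defects by computable constant factors.
\end{proof}

\subsection{The Key Source}
We first express a quadratic system as a problem about invariant subspaces. The encoding is a noncommutative version of Reineke's \cite{Reineke}, followed by the classical reduction of many operators to two.

Let $\Lambda=\{*,0,1,\dots,m\}\cup\{0,\dots,m\}^2$. List the following operators on vectors $u\in\F_2^\Lambda$ as $\sO_1,\dots,\sO_{N-2}$:
\begin{enumerate}
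\item[(i)] the operator that sets all $u_{ij}$ to zero;
\item[(ii)] for each $j$, the operator that writes $u_{ij}$ in coordinate $i$ for $0\le i\le m$, and zero elsewhere;
\item[(iii)] for each form $u_{0j}+u_{j0}$, and each form $\sum\alpha_{ij}u_{ij}$ given by the system, the operator that writes this form in coordinate $1$, and zero elsewhere.
\end{enumerate}
Let $d=N|\Lambda|$ and $s=3N$. Regard $\F_2^d$ as $N$ blocks $\F_2^\Lambda$, with block matrix units $e_{ab}$. Let $\pi:\F_2^d\to\F_2^s$ keep the coordinates $*,0,(0,0)$ of each block, and set
\[
\sA=\sum_{a<N}e_{a,a+1},\qquad\sB=e_{N1}+\sum_{a\le N-2}\sO_a\,e_{a+1,a+1}.
\]
The algebra generated by $\sA,\sB$ contains
\begin{equation}\label{gen}
e_{11}=\sA^{N-1}\sB,\qquad e_{ab}=\sA^{N-a}\,\sB\,e_{11}\,\sA^{b-1},\qquad\sO_ae_{11}=e_{1,a+1}\,\sB\,e_{a+1,1}.
\end{equation}

All these maps act sample by sample on $(\F_2^d)^n$, where each coordinate becomes a vector in $\F_2^n$. For a subspace $\cV$, let $\partial_\sO\cV=\dim(\cV+\sO\cV)-\dim\cV$, and define
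\[
\theta(\cV)=\partial_\sA\cV+\partial_\sB\cV+\dim(\cV\cap\ker\pi)+(sn-\dim\pi\cV).
\]
The distance between subspaces $\cV,\cV'$ is $\dim(\cV+\cV')-\dim(\cV\cap\cV')$. Given $n\times n$ matrices $\bX_i,\bF_i$, with $\bX_0=I$ and $\bF_0=0$, let $\cV(\bX,\bF)$ be the direct sum of $N$ copies of
\[
\{u:\ u_*=v',\quad u_i=\bX_iv+\bF_iv',\quad u_{ij}=\bX_i\bX_jv''\quad\text{for some }v,v',v''\in\F_2^n\}.
\]

\begin{lemma}\label{l5}
If $\bX$ has defect $\delta$, then $\pi$ is bijective on $\cV(\bX,\bF)$ and $\theta(\cV(\bX,\bF))=O(\delta n)$. Conversely, every subspace $\cV$ is within distance $O(\theta(\cV))$ of some $\cV(\bX,\bF)$ for which $\bX$ has defect $O(\theta(\cV)/n)$.
\end{lemma}
\begin{proof}
Operators (i) and (ii) preserve the displayed space. Each operator in (iii) maps it to a space of dimension at most $\delta n$. This proves the first claim.

For the converse write $\theta=\theta(\cV)$, and let $\sim$ mean equality up to rank $O(\theta)$. After a change of $O(\theta)$ dimensions, $\cV$ is the image of a map $\Psi$ with $\pi\Psi=I$. For such a space, $\partial_\sO\cV=\rk(\sO\Psi-\Psi\pi\sO\Psi)$. The quantity $\partial_\sO\cV$ is subadditive under sums and products of operators, so it is $O(\theta)$ for every operator in (\ref{gen}).

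For the matrix units this says $e_{ab}\Psi\sim\Psi e_{ab}$. So we may replace $\Psi$ by the block diagonal map with $N$ copies of its first diagonal block. Operator (i) shows that in this block, up to rank $O(\theta)$, the $u_i$ depend only on $(u_*,u_0)=(v',v)$ and the $u_{ij}$ depend only on $u_{00}=v''$. Write
\[
u_i=\bX_iv+\bF_iv',\qquad u_{ij}=\bX_{ij}v'',\qquad\bX_{00}=I.
\]
Operators (ii) give $\bX_{ij}\sim\bX_i\bX_{0j}$, and in particular $\bX_{j0}\sim\bX_j$. Operators (iii) give $\bX_{0j}\sim\bX_{j0}$ and $\sum\alpha_{ij}\bX_{ij}\sim0$. Hence $\bX_{ij}\sim\bX_i\bX_j$, and both conclusions follow.
\end{proof}

We now define the keys. Put $r=3(d-s)$, and note that $r\ge2s$. The center holds the following independent uniform strings:
\begin{itemize}
\item $x$ and $y$, of $d$ bits each;
\item $\kappa=(\kappa^1,\kappa^2,\kappa^3)$, with three parts of $d-s$ bits;
\item $p_0$, of $r-2s$ bits, and $p_1,\dots,p_6$, of $r$ bits each.
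\end{itemize}
Define
\[
U_1=x,\quad U_2=y,\quad U_3=x+y,\quad U_4=y+\sA x,\quad U_5=y+\sB x,\quad U_6=(x,\mu).
\]
The string $\mu$ has one bit for each $i\in\{*,0,1,\dots,t\}$. With superscripts denoting blocks, $\mu_i=y_i^{(1)}$ if $x_i^{(1)}=1$, and $\mu_i=y_i^{(2)}$ otherwise.

For $j\le3$ let $\kappa_j$ be $\kappa$ without $\kappa^j$. Let $\kappa_4=\kappa_5=\kappa_3$, and let $\kappa_6$ be the first $2(d-s)-t$ bits of $\kappa$. The leaves hold
\[
Z_0=(\pi x,\pi y,\kappa,p_0),\qquad Z_j=(U_j,\kappa_j,p_j)\quad(1\le j\le\nu).
\]
For part (a) take $\nu=5$, which gives a binary linear source for $7$ users. For part (b) take $\nu=6$, which gives $8$ users. With $d_1=\dots=d_5=s$ and $d_6=s+2$, we have $H(Z_j)=d_j+2r$ for $j\ge1$. Since $H(Z_0)=2r$, Lemma \ref{l3} gives $C\le r$.

\subsection{Converse}
Suppose $\val(J)\ge r-\epsilon$, where $0<\epsilon\le1$. For $\nu=5$ we will find a tuple of defect $O(\epsilon)$. For $\nu=6$ we will find a tuple of defect $O(\sqrt\epsilon)$ whose first $t$ members are selection matrices. Symbols now denote $n$ samples, and $h(\cdot)=H(\cdot|J)/n$.

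\emph{Step 1: Removing the padding.} Let $\delta_j=r-h(p_j|x,y,\kappa)\ge0$ and $\delta=\sum_{j=1}^\nu\delta_j$. The bound on $I(Z_j;J)$, and the bound on the entropy of all the leaves together, give
\[
h(U_j,\kappa_j)\le d_j+\epsilon+\delta_j,\qquad h(x,y,\kappa)\ge2s+\delta-7\epsilon .
\]
For $\{i,j,l\}=\{1,2,3\}$, the pairs $(U_i,\kappa_i)$ and $(U_j,\kappa_j)$ both contain $\kappa^l$, and together they determine $(x,y,\kappa)$. Apply submodularity and add over the three choices of $l$:
\[
3h(x,y,\kappa)+h(\kappa)\le6s+6\epsilon+2\delta .
\]
Hence $\delta+h(\kappa)\le27\epsilon$. Using also $h(Z_0)\ge r-\epsilon$, we obtain
\begin{equation}\label{star}
h(U_j)\le d_j+O(\epsilon)\quad(1\le j\le\nu),\qquad h(\pi x,\pi y)\ge2s-O(\epsilon).
\end{equation}
In particular, $h(x)$, $h(y)$, $h(x|y)$, $h(y|x)$ and $h(\pi x)$ all equal $s+O(\epsilon)$.

\emph{Step 2: Finding a subspace.} We use the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite[Theorem 1.8]{GGMT}. Applied to two equal distributions, it states the following. If $x_1,x_2$ are independent copies of a random binary vector $x$, then there is a subspace $\cV$ such that
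\begin{equation}\label{pfr}
H(\bar x)+\big[\dim\cV-H(x|\bar x)\big]\le11\,\big[H(x_1+x_2)-H(x)\big].
\end{equation}
Here a bar denotes the class modulo $\cV$. The left side is twice the Ruzsa distance from $x$ to the uniform distribution on $\cV$, and both of its terms are nonnegative.

We make the right side small by the entropic Balog--Szemer\'edi--Gowers argument \cite{Tao}. Let $y'$ be a conditionally independent copy of $y$ given $(x,J)$, and let $J'=(J,y')$. Since $I(y';x,y|J)=I(y;x|J)=O(\epsilon n)$, the bounds (\ref{star}) remain true with $J'$ in place of $J$. Let $x_1,x_2$ be conditionally independent copies of $x$ given $J'$. Submodularity gives
\begin{align*}
h(x_1+x_2)&\le h(x_1,x_2)+h(x_1+y',x_2+y')-h(x_1,x_2,y')\\
&\le2h(x)+2h(x+y)-2h(x,y)+h(y)\le s+O(\epsilon).
\end{align*}
So the right side of (\ref{pfr}), computed for each value of $J'$, has average $O(\epsilon n)$. Choose the corresponding subspace $\cV$ for each value of $J'$.

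For the rest of the converse, entropies are conditioned on $J'$, dimensions in entropy relations are averaged, and $\approx$ means equality up to $O(\epsilon n)$. By (\ref{pfr}), $H(\bar x)\approx0$ and $\dim\cV\approx sn$. Splitting each sum into its class and its position within the class gives
\[
H(x+y)\ge H(\bar y)+H(x|y)-2H(\bar x),\qquad H(y+\sO x)\ge H(\overline{\sO x})+H(y|x)-2H(\bar y).
\]
By (\ref{star}), first $H(\bar y)\approx0$, and then $H(\overline{\sO x})\approx0$ for $\sO=\sA,\sB$.

For any linear map $\Phi$ determined by $J'$, counting points in a coset gives
\begin{equation}\label{lin}
\dim\Phi\cV-\big[\dim\cV-H(x|\bar x)\big]\le H(\Phi x)\le\dim\Phi\cV+H(\bar x).
\end{equation}
Apply this to $\Phi x=\overline{\sA x}$, to $\Phi x=\overline{\sB x}$ and to $\Phi=\pi$. We obtain $\mathbb E\,\theta(\cV)=O(\epsilon n)$. Lemma \ref{l5} now supplies matrices $\bX,\bF$ for each value of $J'$, with average defect $O(\epsilon)$. This finishes the case $\nu=5$.

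\emph{Step 3: Finding selection matrices.} Let $\nu=6$. Let $\bG$ be the $tn\times2n$ matrix of the map $(v',v)\mapsto(\bX_iv+\bF_iv')_{1\le i\le t}$. For $\omega\in\F_2^{2n}$ define
\[
\varphi(\omega)=\min_{D'\text{ diagonal}}\rk\big(D'\bG+\bG\diag\omega\big).
\]

\begin{lemma}\label{l6}
$\bG$ is within rank $3\max_\omega\varphi(\omega)$ of a selection matrix.
\end{lemma}
\begin{proof}
Choose a row set $R$ and disjoint column sets $I_0,I_1$, all of one size $k\ge0$, such that $\bG[R,I_0]$ and $\bG[R,I_1]$ are invertible. Take $k$ maximal. Let $\omega$ be the indicator of $I_1$. On the columns $I_0\cup I_1$, row $j$ of $D'\bG+\bG\diag\omega$ is either $(\bG[j,I_0],0)$ or $(0,\bG[j,I_1])$. For $j\in R$ these rows are independent, so $k\le\varphi(\omega)$.

Take any other row $g$ of $\bG$. For $c=0,1$, add rows from $R$ to $g$ to obtain a vector $g_c$ that vanishes on $I_c$. If $g_0$ and $g_1$ had ones in two distinct columns outside $I_0\cup I_1$, we could increase $k$. So one of them has at most one $1$ outside $I_0\cup I_1$. Thus every row of $\bG$ differs from a vector of weight at most one by an element of a fixed space of dimension at most $3k$. That space is spanned by the rows in $R$ and the unit vectors on $I_0\cup I_1$.
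\end{proof}

Given $x$, the string $\mu$ is a linear function $\Phi_xy$ of $y$. By (\ref{star}), $H(\mu|x)\le2n+O(\epsilon n)$. The lower bound in (\ref{lin}), applied to $y$ given $x$, yields $\mathbb E\dim\Phi_x\cV\le2n+O(\epsilon n)$. By Lemma \ref{l5}, the same bound holds for $\cV(\bX,\bF)$.

Let $\omega$ be the coordinates $*,0$ of $x^{(1)}$, and let $\omega'$ be its coordinates $1,\dots,t$. Put $D=\diag\omega$ and $D'=\diag\omega'$. For a vector of $\cV(\bX,\bF)$, let $z_1,z_2$ be the values of $(v',v)$ in its first two blocks, and put $z=z_1+z_2$. Its image under $\Phi_x$ is $(z_2+Dz,\ \bG z_2+D'\bG z)$. Adding $\bG$ times the first component to the second shows that
\begin{equation}\label{mux}
\dim\Phi_x\cV(\bX,\bF)=2n+\rk(D'\bG+\bG D).
\end{equation}
Therefore $\mathbb E\,\varphi(\omega)=O(\epsilon n)$.

The string $\omega$ is part of $\pi x$, so $H(\omega)\ge2n-O(\epsilon n)$. Flipping one bit changes $\varphi$ by at most $1$. By Marton's transportation inequality \cite{Marton}, the mean of such a function under a distribution of entropy $\ell-\Delta$ on $\F_2^\ell$ is within $\sqrt{\ell\Delta}$ of its uniform mean. By concavity, the uniform mean of $\varphi$, averaged over $J'$, is $O(\sqrt\epsilon\,n)$.

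Moreover, $\varphi(\omega)\le\varphi(\eta)+\varphi(\omega+\eta)$ for every $\eta$. So the maximum of $\varphi$ is at most twice its uniform mean. Hence some value of $J'$ has $\theta(\cV)+\max\varphi=O(\sqrt\epsilon\,n)$. By Lemma \ref{l6} we can replace $\bX_1,\dots,\bX_t$ by selection matrices and keep the defect $O(\sqrt\epsilon)$. This finishes the case $\nu=6$.

\subsection{Achievability}
Let $J$ contain $\kappa$, and let the strings $p_j$ be independent of $(J,x,y)$. If
\begin{equation}\label{goal}
h(U_j)\le d_j+\delta\quad(1\le j\le\nu),\qquad h(\pi x,\pi y)\ge2s-\delta,
\end{equation}
then $\val(J)\ge r-\delta$. Indeed, $I(Z_j;J)/n\ge r-\delta$ for every leaf. In $h(Z_S)$, each $p_j$ with $j\ge1$ contributes $r$, and $Z_0$ contributes at least $r-\delta$.

\emph{Part (a):} Given a tuple of defect $\delta$, let $\cV=\cV(\bX,0)$ and $J=(x\bmod\cV,\ y\bmod\cV,\ \kappa)$. By Lemma \ref{l5}, (\ref{goal}) holds with $O(\delta)$ in place of $\delta$. Together with the converse and Lemma \ref{l3}, this shows that $C\ge r$ if and only if the system has tuples of arbitrarily small defect. Lemma \ref{l4}(a) completes the proof.

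\emph{Part (b):} Suppose the machine halts, and take the exact solution of Lemma \ref{l4}(b), of size $n_0>t$. For $i\le t$ and each zero row $p$ of $\bX_i$, put a $1$ at position $(p,\,p+i\bmod n_0)$ of $\bF_i$. Let all other entries of $\bF$ be zero. Take the direct sum of $n/n_0$ copies, with $n\to\infty$, and let $\cV=\cV(\bX,\bF)$.

Then $\cV$ is invariant under $\sA$ and $\sB$, and each row of $\bG$ has exactly one $1$. Since the supports are disjoint, in every sample the entries $u_*,u_0,\dots,u_t$ are distinct entries of $(v',v)$.

Let $\tilde x$ be uniform on the subspace defined by $\omega'=\bG\omega$, in the notation of Step 3. This subspace contains $\cV$. Each sample of $\tilde x$ is uniform on $\F_2^d$, and different copies are independent. So the type of $\tilde x$ converges to the uniform distribution.

Independently draw the type of a uniform string, and change as few samples of $\tilde x$ as possible to obtain a string $\hat x$ of that type. The difference $\Delta=\hat x+\tilde x$ has $o(n)$ nonzero samples on average, so $H(\Delta)=o(n)$. Let $\hat y$ be an independent uniform string, and let $\psi$ be an independent uniform permutation of the samples. Then $x=\psi\hat x$ and $y=\psi\hat y$ are independent and uniform, as the source requires. Set
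\[
J=(\psi,\ \Delta,\ \tilde x\bmod\cV,\ \hat y\bmod\cV,\ \kappa).
\]

Given $J$, both $\hat x$ and $\hat y$ lie in known cosets of $\cV$. Hence $h(U_j)\le s$ for $j\le5$. Also $h(\pi x,\pi y)\ge2s-H(\Delta)/n$. For $\tilde x$ we have $D'\bG=\bG D$, so for $\hat x$ the rank in (\ref{mux}) is $o(n)$ on average. Thus $h(U_6)\le s+2+o(1)$. This proves (\ref{goal}) with $\delta\to0$, so $C=r$.

If the machine does not halt, the converse and Lemma \ref{l4}(b) give $C\le r-\lambda''$ for a computable rational $\lambda''>0$. By Lemma \ref{l3}, grouping $k$ samples into one multiplies the capacity by $k$. For $k>2c/\lambda''$, an approximation to within $c$ would decide the halting problem. \qed

\section{Discussion}
For groupwise keys without dropouts we have found the exact rate region, and we have shown that dropouts and coded keys each lead to undecidable problems. We close with the limits of these results.

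\textbf{Colluding Users:} Theorem \ref{t1} assumes that the server does not collude with users. Its converse chooses one split of the keys by intersecting two polymatroids. Each colluding set would add further constraints, and we do not know whether splitting remains optimal.

\textbf{Discussion Before Dropouts:} Theorem \ref{t2} uses the one-round model of \cite{Sun}. If all users may talk before anyone drops, they can first agree on a conference key \cite{CN} and then run the scheme of \cite[Theorem 2]{Sun}. Relation (\ref{pair}) no longer holds, so our reduction does not apply.

\textbf{Fewer Users and Linear Keys:} We have not tried to minimize the numbers $7$ and $8$. Also, Theorem \ref{t3}(a) concerns exact comparison with a threshold. It leaves open whether the capacity of a linear source can be approximated, because our inapproximability proof relies on the nonlinear key component $\mu$.

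\end{document}
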